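# Barriers to Proper Learning: Monotone Dimension Two and CDNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

When a class of Boolean formulas can be properly learned with polynomially many membership and equivalence queries, it remains to decide whether this can be done in polynomial time. We settle two cases left open by Feigelson and Hellerstein. The first is the class $\mathcal{D}^2$ of DNF formulas of monotone dimension at most two, which was suspected to be hard. We give a deterministic polynomial-time algorithm that learns it properly. Every hypothesis of the algorithm is equivalent to a conjunction of two unate DNF formulas, although learning is NP-hard if hypotheses must be written in that form. The second is the class of CDNF formulas. We prove that it can be properly learned in polynomial time if and only if P = NP. The hardness holds even if each hypothesis may be an arbitrary DNF or CNF formula, with no size restriction beyond the running time. Consequently, unless P = NP, the depth-three hypotheses of Bshouty's CDNF algorithm cannot be replaced by DNF or CNF hypotheses.

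## 1 Introduction

### 1.1 Overview

A proper learning algorithm must take its hypotheses from the class it is learning. This requirement can make learning hard in two ways. The algorithm may need too many queries, which is an *informational* barrier. Or a few queries may suffice but be intractable to compute, which is a *computational* barrier.

Feigelson and Hellerstein [6] found a natural class with a barrier of the second kind only. This is $\mathcal{R}^2$, the conjunctions of two unate DNF formulas. It can be properly learned with polynomially many polynomial-size queries, but not in polynomial time unless P = NP. For two other classes with polynomial query complexity, they left the time complexity open.

The first is $\mathcal{D}^2$, the DNF formulas of monotone dimension at most two. It represents the same functions as $\mathcal{R}^2$, with polynomially related sizes. Their hardness proof does not apply to it, but they suspected that it is hard as well [6, Section 2.4].

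We show that $\mathcal{D}^2$ is properly learnable in polynomial time (Theorem 2). The algorithm uses membership queries to make sure that each hypothesis has a monotone basis of size two, and never needs to find that basis. Thus the barrier for $\mathcal{R}^2$ lies entirely in having to exhibit the two conjuncts.

The second class is CDNF. A CDNF formula is a DNF formula together with an equivalent CNF formula. Bshouty [5] learned this class in polynomial time using improper hypotheses of depth three. Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [8] showed that polynomially many proper queries suffice.

We show that CDNF is properly learnable in polynomial time if and only if P = NP (Theorem 5). This barrier does not come from having to exhibit both formulas. It remains when each hypothesis is a single DNF or CNF formula, whichever the learner prefers (Theorem 4).

### 1.2 Relation to earlier work

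Bshouty [5] learns any DNF formula efficiently when a small monotone basis is supplied. Angluin, Hellerstein, and Karpinski [3] learn unate DNF formulas without being given the orientation. Like theirs, our algorithm revises a guessed orientation when a query contradicts it.

Our method for keeping hypotheses proper is an algorithmic version of the certificates of Feigelson and Hellerstein [6, Lemmas 8 and 9]. Their certificates are chosen among projections whose existence is not efficiently testable. We replace that choice with a fallible test, and prove that the test generates only polynomially many terms even when it errs. The use of a small set of test points that is rich on every logarithmic set of coordinates goes back to Blum and Rudich [4].

Our hardness proof starts from the encoding of graph coloring by Pitt and Valiant [12]. Alekhnovich et al. [1] amplified it by a product construction. Feldman [7] extended it to membership queries, proving that general DNF formulas are hard to learn with DNF hypotheses. His reduction does not give a small CNF formula for the target. We add a second product, under which DNF sizes multiply while CNF sizes only add. For the related class of decision trees, Koch, Strassle, and Tan [9] proved NP-hardness of learning with queries when the hypothesis must be a tree no larger than the target.

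Feigelson and Hellerstein also asked whether DNF formulas can be learned in time polynomial in the number of variables, the size, and the monotone dimension. Theorem 4 implies that, unless P = NP, this cannot be done with DNF or CNF hypotheses. We do not resolve that question for unrestricted hypotheses, and we do not treat fixed dimensions above two.

## 2 Preliminaries

### 2.1 Basic Definitions

Let $V$ be a set of $n$ Boolean variables. An assignment $z$ is *positive* for $f$ if $f(z)=1$, and *negative* otherwise. Its complement is $\overline z$. To *flip* a set of variables is to complement their values. A literal *agrees* with $z$ if $z$ satisfies it.

A *term* is a set of literals on distinct variables, read as their conjunction. A variable is *free* in a term $Q$ if it does not occur in $Q$. We write $Q-l$ for $Q$ with the literal $l$ removed. The assignment $Q/z$ satisfies $Q$ and equals $z$ on the free variables.

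DNF-size$(f)$ and CNF-size$(f)$ are the least numbers of terms and clauses, respectively, needed to represent $f$.

### 2.2 Query Learning

We use Angluin's model [2]. A membership query returns the value of the target $f$ on a chosen assignment. An equivalence query proposes a hypothesis $h$, and returns either "yes" or an assignment on which $h$ and $f$ differ.

An algorithm for a class is *proper* if its hypotheses and its output all belong to the class. It runs in *polynomial time* if its running time is polynomial in $n$ and in the size of the smallest formula in the class that represents $f$. The size of a DNF formula is its number of terms. The size of a CDNF formula is its total number of terms and clauses.

### 2.3 Monotone Dimension

For a term $Q$ and an assignment $b$, let $Q^b$ consist of the literals of $Q$ that disagree with $b$. For a DNF formula $h$, let $h^b$ be obtained by replacing each term $Q$ with $Q^b$. The formula $h^b$ is unate and is implied by $h$. It computes Bshouty's monotone closure $\mathcal{M}_b(h)$.

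A set $\{b_1,\ldots,b_k\}$ is a *monotone basis* for $h$ if
$$h\equiv h^{b_1}\wedge\cdots\wedge h^{b_k}.$$
This depends only on the function that $h$ computes. The *monotone dimension* is the least size of a basis. It equals the least number of unate DNF formulas whose conjunction is the function [6, Lemma 1], so it is at most the CNF-size.

The class $\mathcal{D}^2$ consists of the DNF formulas of monotone dimension at most two. The class $\mathcal{R}^2$ consists of the formulas written as a conjunction of at most two unate DNF formulas. Its size measure, the total number of terms, is polynomially related to DNF-size [6, Lemma 5].

## 3 DNF formulas of monotone dimension two are properly learnable in polynomial time

Fix a target $f$ with a smallest DNF formula $F$, having $s$ terms. Fix a basis $\{b_1,b_2\}$, where possibly $b_1=b_2$, and put $F_i=F^{b_i}$. Then $f\equiv F_1\wedge F_2$, and each $F_i$ has at most $s$ terms. These objects appear only in the analysis. The words positive and negative refer to $f$ unless we say otherwise.

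**Lemma 1** *Suppose $F_i(z)=0$. Changing any variables of $z$ to their values in $b_i$ keeps $F_i$ equal to $0$. Hence, if flipping a set $X$ in $z$ gives a positive assignment, then $z$ and $b_i$ agree on some variable of $X$.*

**Proof:** Every literal of $F_i$ is false under $b_i$, so such changes make no literal of $F_i$ true. ∎

The algorithm keeps partial information about the basis in a *state*. This consists of an assignment $a$, a set $U\subseteq V$, and a partition of $V-U$ into *blocks*. The variables in $U$ are provisionally treated as unate. Initially $a$ is all zeros and $U=V$. We maintain the following invariant.

> **(I)** On each block, one of $b_1,b_2$ equals $a$ and the other equals $\overline a$.

The state changes through two kinds of *updates*.

**First kind.** We have a negative $z$ and a variable $u\in U$ with $z(u)\ne a(u)$, such that flipping $u$ makes $z$ positive. If $a(u)=0$, set $a(u)=1$. Otherwise remove $u$ from $U$ and make it a new block.

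**Second kind.** We have a negative $z$ and subsets $X,X'$ of distinct blocks $K,K'$. On each of $X$ and $X'$, the assignment $z$ equals $a$ or $\overline a$, and flipping either set makes $z$ positive. If $z$ equals $a$ on exactly one of the two sets, complement $a$ on $K'$. In any case, merge $K$ and $K'$.

**Lemma 2** *Updates preserve (I), and there are fewer than $3n$ of them.*

**Proof:** By Lemma 1, an update of the first kind shows that $b_i(u)\neq a(u)$ for some $i$. A variable leaves $U$ only after this has been shown for both values of $a(u)$. Then $b_1(u)\ne b_2(u)$, as (I) requires.

For the second kind, choose $i$ with $F_i(z)=0$. By Lemma 1 and (I), $b_i$ equals $a$ on $K$ iff $z$ equals $a$ on $X$. The same holds for $K'$ and $X'$. After the adjustment, $b_i$ therefore equals $a$ or $\overline a$ on $K\cup K'$, and the other basis element is its complement there.

There are at most $2n$ updates of the first kind and $n-1$ of the second. ∎

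A *phase* is a part of the execution between updates. Everything defined below is relative to the state of the current phase.

We need a test for whether a term implies $f$. It uses the following standard consequence of the construction of small-bias sample spaces.

**Theorem 1** [11] *Given $n$ and $\epsilon>0$, one can construct, in time polynomial in $n$ and $1/\epsilon$, a multiset $H\subseteq\{0,1\}^n$ with the following property. For every $j$, any specified values on any $j$ coordinates occur in a fraction of $H$ within $\epsilon$ of $2^{-j}$.*

Let $S\geq1$ be a guess for $s$. Put $L=\lceil\log_2 S\rceil+3$ and $\epsilon=2^{-4L-1}$. Associate each block with the coordinate of its first variable. Each $\sigma\in H$ then gives a *sign vector*, with one bit $\sigma_K$ for each block $K$. Any specified signs on $j\le4L$ blocks occur with frequency between $2^{-j-1}$ and $2^{-j+1}$.

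For a term $Q$ and any sign vector $\sigma$, let $p(Q,\sigma)$ be the assignment that satisfies $Q$ and sets the free variables as follows. It equals $a$ on $U$ and on the blocks with sign $0$. It equals $\overline a$ on the blocks with sign $1$.

We say that $Q$ *passes* if there is a $\sigma\in H$ such that $p(Q,\tau)$ is positive for every $\tau$ differing from $\sigma$ on at most one block. This can be tested with $(n+1)|H|$ membership queries. If $Q$ fails, the test supplies a negative assignment $p(Q,\tau)$. A passing term need not imply $f$, but we make progress whenever we discover that it does not.

**Lemma 3** *Given a passing term $Q$ and a negative assignment $z$ satisfying $Q$, we can make an update in polynomial time.*

**Proof:** Change the free variables in $U$ to their values in $a$, one at a time. If a change makes $z$ positive, we have an update of the first kind.

Otherwise, for each block in turn, set its free variables according to $a$ or $\overline a$ so that $z$ stays negative. One of the two choices works, by (I) and Lemma 1. Now $z=p(Q,\tau)$ for some $\tau$.

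Let $\sigma$ witness that $Q$ passes. Change signs of $\tau$ to those of $\sigma$, one at a time, for as long as some such change keeps $p(Q,\tau)$ negative. At the end, $\tau$ and $\sigma$ differ on at least two blocks, by the choice of $\sigma$. Flipping the free variables of either block gives a positive assignment. This is an update of the second kind. ∎

The following procedure shortens a passing term. We write $\mathbf 0$ and $\mathbf 1$ for the constant sign vectors.

**Procedure Shorten$(Q)$**

1. While $Q$ has a literal $l$ such that $Q-l$ passes, remove $l$.
2. Query $p(Q,\sigma)$ for all $\sigma\in H\cup\{\mathbf 0,\mathbf 1\}$. If any is negative, make an update by Lemma 3 and stop.
3. For each literal $l$ of $Q$ on a variable outside $U$, let $e=\mathbf 0$ if $l$ disagrees with $a$, and let $e=\mathbf 1$ otherwise. If $p(Q-l,e)$ is positive, make an update and stop.
4. Return $Q$.

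In Step 3, the assignment $p(Q-l,e)$ is just $p(Q,e)$ with $l$ made false.

**Lemma 4** *The update required in Step 3 can be found in polynomial time.*

**Proof:** Let $K$ be the block containing the variable of $l$. Since $Q-l$ fails, we have a negative $z=p(Q-l,\tau)$. Change signs of blocks other than $K$ toward $e$, one at a time, for as long as some such change keeps $z$ negative.

If $Q/z$ is negative, apply Lemma 3. Otherwise $z$ falsifies $l$, and flipping the variable of $l$ makes $z$ positive. In particular, $\tau_K=e_K$. Since $p(Q-l,e)$ is positive, $\tau$ differs from $e$ on another block $K'$. Flipping the free variables of $K'$ also makes $z$ positive. This gives an update of the second kind. ∎

A returned term has no literal on $U$ that agrees with $a$. Removing such a literal changes none of the tested assignments, so Step 1 removes it.

The next lemma is the main counting argument. It does not assume that the returned terms imply $f$.

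**Lemma 5** *If $S\ge s$, then Shorten returns at most $s^6$ distinct terms in a phase.*

**Proof:** Let $Q$ be a returned term. We count its literals outside $U$ and on $U$ separately.

*Claim 1: There are at most $s^2$ possibilities for the part of $Q$ outside $U$.*

Choose a term $T$ of $F$ satisfied by $p(Q,\mathbf 0)$. Consider the literals outside $U$ that disagree with $a$. If such a literal belongs to $Q$, then falsifying it makes $p(Q,\mathbf 0)$ negative, by Step 3. So it belongs to $T$. Conversely, if it belongs to $T$, then $p(Q,\mathbf 0)$ satisfies it, so it belongs to $Q$.

Thus $T$ determines these literals of $Q$. In the same way, a term satisfied by $p(Q,\mathbf 1)$ determines those that agree with $a$.

*Claim 2: There are at most $s^4$ possibilities for the part of $Q$ on $U$.*

Call a term $t$ of $F_i$ *available* if some $p(Q,\sigma)$ satisfies it. Say that $t$ *uses* a block if it contains a variable of that block that is free in $Q$. By (I), there is a sign vector $\beta_i$ describing $b_i$ on the blocks. All literals of $t$ disagree with $b_i$. Hence an available $t$ is satisfied by $p(Q,\sigma)$ iff $\sigma$ differs from $\beta_i$ on every block that $t$ uses.

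Let $J$ be any set of at most $3L$ blocks. At least a $2^{-|J|-1}$ fraction of $H$ agrees with $\beta_i$ on $J$. By Step 2, for each such $\sigma$ the assignment $p(Q,\sigma)$ satisfies a term of $F_i$. That term uses no block of $J$. Terms using $L$ or more blocks account in this way for a fraction of $H$ that is at most
$$s\cdot 2^{-|J|-L+1}\le 2^{-|J|-2}.$$
So $F_i$ has an available term that uses fewer than $L$ blocks, none of them in $J$.

Applying this four times, we obtain available terms $t_1,t_2$ of $F_1$ and $t_3,t_4$ of $F_2$, not necessarily distinct. They use pairwise disjoint sets of fewer than $L$ blocks each. For some $\sigma\in H$, the assignment $p(Q,\sigma)$ satisfies all four. Changing one sign falsifies at most one of $t_1,\ldots,t_4$, so it leaves both $F_1$ and $F_2$ true.

Suppose a literal $l$ of $Q$ lies on $U$ and its variable occurs in none of the four terms. Then the same $\sigma$ witnesses that $Q-l$ passes, contrary to Step 1. So every literal of $Q$ on $U$ belongs to some $t_j$. Conversely, a literal of $t_j$ on $U$ that disagrees with $a$ must belong to $Q$, because $t_j$ is available.

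The part of $Q$ on $U$ therefore consists exactly of the literals of $t_1,\ldots,t_4$ that lie on $U$ and disagree with $a$. This proves Claim 2 and the lemma. ∎

We now show how to keep the hypothesis in $\mathcal{D}^2$. Let $h$ be a disjunction of terms returned in the current phase. Each ordered pair $(Q_1,Q_2)$ of terms of $h$ gives rise to the following *auxiliary terms*.

* The *bridge* is $Q_1\cup Q_2$ with all literals removed whose variables occur with opposite signs in $Q_1$ and $Q_2$.
* A *corner* is formed by choosing $l_1\in Q_1$ and $l_2\in Q_2$ on distinct variables outside $U$. Negate $l_1$ in $Q_1$, negate $l_2$ in $Q_2$, and take the union, provided it is consistent.

We regard an auxiliary term $R$ as carrying the pair $(Q_1,Q_2)$ from which it came. The literals in $Q_i\setminus R$ all lie outside $U$, since terms of $h$ cannot conflict on $U$.

We say that $R$ is *covered* if it contains all the literals of some term of $h$. We say that $R$ is *confirmed* if we have found a negative $z$ satisfying $R$ for which $Q_1/z$ and $Q_2/z$ are both positive.

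Call a pair of assignments $(d_1,d_2)$ *admissible* if both equal $a$ on $U$ and they are complementary outside $U$. Say that $R$ is *aligned* with this pair if, for $i=1,2$, every literal of $Q_i\setminus R$ agrees with $d_i$.

**Lemma 6** *There is an admissible pair with which no confirmed term is aligned.*

**Proof:** Let $d_i$ equal $a$ on $U$ and $b_i$ elsewhere. The pair is admissible by (I).

Suppose $R$ is aligned with it, and let $z$ be a negative assignment satisfying $R$. Choose $i$ with $F_i(z)=0$. Passing from $z$ to $Q_i/z$ only changes variables to their values in $b_i$. By Lemma 1, $Q_i/z$ is negative. So $z$ cannot confirm $R$. ∎

**Lemma 7** *Suppose every auxiliary term is covered or confirmed. Let $(d_1,d_2)$ be an admissible pair with which no confirmed term is aligned. Then $\{d_1,d_2\}$ is a monotone basis for $h$.*

**Proof:** By the hypotheses, every aligned auxiliary term is covered, and therefore implies $h$.

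Suppose the pair is not a basis. Then $h$ has terms $Q_1,Q_2$ such that some assignment satisfies $M=Q_1^{d_1}\cup Q_2^{d_2}$ and falsifies $h$. Every literal of $Q_i$ that is not in $M$ lies outside $U$ and agrees with $d_i$.

Let $W$ be the set of variables on which $Q_1$ and $Q_2$ conflict. On a variable of $W$, the literal of $Q_1$ disagrees with $d_1$ iff the literal of $Q_2$ disagrees with $d_2$. Since $M$ is consistent, neither disagrees. It follows that the bridge $B$ of $(Q_1,Q_2)$ is aligned and contains every literal of $M$. In particular, $B$ implies $h$.

Among the assignments that satisfy $M$ and falsify $h$, choose one that violates the fewest literals of $B$. It violates at least one, say $l_1$. By symmetry we may assume $l_1\in Q_1$. Next, keeping the values outside $W$ fixed and keeping $h$ false, minimize the number of violated literals of $Q_2$. Call the result $q$. It still satisfies $M$, and it violates the same literals of $B$. Since $h(q)=0$, it violates some $l_2\in Q_2$.

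Neither $l_1$ nor $l_2$ belongs to $M$. Hence each $l_i$ lies outside $U$ and agrees with $d_i$. Their variables are distinct, because $q$ cannot disagree with both $d_1$ and $d_2$ on a variable outside $U$.

Making $l_1$ true in $q$ keeps $M$ true and violates fewer literals of $B$. By the first choice, it makes $h$ true. The same applies to $l_2$ if $l_2\in B$. Otherwise the variable of $l_2$ is in $W$, and making $l_2$ true makes $h$ true by the second choice.

Thus, for $i=1,2$, there is a term $Q_i'$ of $h$ in which $l_i$ is the only literal that $q$ violates. So $q$ satisfies the corner of $(Q_1',Q_2')$ formed with $l_1$ and $l_2$. This corner is aligned, and hence implies $h$. This contradicts $h(q)=0$. ∎

We can now assemble the algorithm.

**Theorem 2** *The class $\mathcal{D}^2$ is properly learnable in deterministic polynomial time with membership and equivalence queries.*

**Proof:** At the start of each phase, let $h$ be the empty disjunction. Any update ends the phase at once. Within a phase, repeat the following two steps.

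*Step A.* Test each auxiliary term $R$ that is not covered.

* If $R$ passes, add Shorten$(R)$ to $h$ and restart Step A.
* If $R$ fails, take the negative $z$ supplied by the test, and query $Q_1/z$ and $Q_2/z$. If either is negative, make an update by Lemma 3. Otherwise $R$ is confirmed.

*Step B.* Ask an equivalence query with $h$.

* If the answer is "yes," output $h$.
* If the counterexample is negative, it satisfies a term of $h$. Make an update by Lemma 3.
* If the counterexample is positive, let $R$ be the term with $n$ literals that it satisfies. This term passes. Add Shorten$(R)$ to $h$.

Every term of $h$ passes, so each use of Lemma 3 is justified. When Step B is reached, every auxiliary term is covered or confirmed. Lemmas 6 and 7 then give $h\in\mathcal{D}^2$. This holds whatever the value of $S$.

Each added term is new, since it is a subset of a term $R$ that contained no term of $h$. If $S\ge s$, Lemma 5 shows that at most $s^6$ terms are added in a phase. To choose $S$, begin with $S=1$, and double it and start again whenever $h$ has more than $S^6$ terms. Then $S$ never exceeds $\max(1,2s)$.

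For each value of $S$ there are at most $3n$ phases, by Lemma 2. Each phase has $O(S^6)$ passes through Step A, and each pass considers $O(n^2S^{12})$ auxiliary terms. The size of $H$ is polynomial in $n$ and $S$. The total time is therefore polynomial. ∎

The learner for $\mathcal{R}^2$ in [6] uses a $\Sigma_4^p$ oracle. Our algorithm needs an oracle only to find the conjuncts, and an NP oracle suffices.

**Corollary 1** *The class $\mathcal{R}^2$ is learnable in polynomial time with hypotheses from $\mathcal{D}^2$. It is properly learnable in polynomial time with an NP oracle.*

**Proof:** The first statement follows because the two size measures are polynomially related. For the second, use the oracle before each equivalence query to find an admissible pair with which no confirmed term is aligned. This condition can be checked in polynomial time, and Lemma 6 shows that it can be met. By Lemma 7, we may submit $h^{d_1}\wedge h^{d_2}$ in place of $h$. ∎

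## 4 Poly-time proper learning of CDNF formulas is hard

We reduce from approximate graph coloring. Write $\chi(G)$ for the chromatic number of a graph $G$.

**Theorem 3** [13] *For every constant $\delta>0$, it is NP-hard to approximate the chromatic number of an $m$-vertex graph within a factor of $m^{1-\delta}$.*

We also use the greedy covering bound of Lovász [10], in its dual form. Every $m$-vertex graph $G$ has nonnegative vertex weights of total at least $\chi(G)/(1+\ln m)$, such that each independent set has weight at most $1$.

Let $G$ have $m$ vertices and let $r$ be a positive integer. A *group* consists of $m$ variables, one for each vertex. It holds a *vertex pattern* if exactly one variable is $1$. It holds an *edge pattern* if exactly two variables are $1$ and their vertices are adjacent. These two kinds of patterns are *legal*. There are at most $m^2$ legal patterns.

**Definition of $f_G$:** A *row* consists of $r$ groups. Define a function $g$ on a row to be $0$ iff all its groups hold legal patterns and at least one holds an edge pattern. Let $f_G$ be the conjunction of $r$ copies of $g$, on disjoint rows. Thus $f_G$ has $r^2$ groups.

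**Lemma 8** *CNF-size$(f_G)\le rm^{2r}$, and DNF-size$(f_G)\le\bigl(rm^3+\chi(G)^r\bigr)^r$.*

**Proof:** The function $g$ has at most $m^{2r}$ negative assignments. Excluding each by one clause, in each row, gives the first bound.

An illegal pattern has a shortest prefix that begins no legal pattern. This prefix is obtained from a prefix of a legal pattern by flipping its last bit. Hence at most $m^3$ terms describe exactly the illegal patterns of one group. So $rm^3$ terms describe the assignments to a row in which some group is illegal.

The remaining positive assignments of $g$ have a vertex pattern in every group. Fix an optimal coloring of $G$. For each $r$-tuple of colors, take the term that sets to $0$, in the $j$th group, all variables outside the $j$th color class. This term permits no edge pattern, so it implies $g$. Together these $\chi(G)^r$ terms cover the remaining positive assignments.

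Multiplying out the $r$ rows gives the second bound. ∎

Let $X$ be the set of assignments in which all groups hold legal patterns and at most one holds an edge pattern. For fixed $r$, this set can be listed in polynomial time. On $X$, the function $f_G$ is $1$ exactly when there is no edge pattern.

**Lemma 9** *Every DNF formula that agrees with $f_G$ on $X$ has at least $\bigl(\chi(G)/(1+\ln m)\bigr)^{r^2}$ terms.*

**Proof:** Let $T$ be a term of the formula that accepts some positive member of $X$. For each group $j$, let $I_j$ be the set of vertices whose patterns satisfy the literals of $T$ in that group. Every $I_j$ is nonempty. The tuples of vertex patterns accepted by $T$ are those in $I_1\times\cdots\times I_{r^2}$.

We claim that each $I_j$ is independent. Suppose it contains adjacent vertices $u$ and $v$. Their variables in group $j$ must be free in $T$, and $T$ permits every other variable of that group to be $0$. So $T$ permits the edge pattern for $\{u,v\}$. Choosing permitted vertex patterns in the other groups gives a negative member of $X$ that satisfies $T$, a contradiction.

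Give the vertices the weights described above, and give each tuple the product of the weights of its entries. Each term accepts tuples of total weight at most $1$. The formula must accept all tuples, and their total weight is at least the stated bound. ∎

**Theorem 4** *Unless P = NP, no membership and equivalence query algorithm learns every Boolean function $f$ in time polynomial in $n$, DNF-size$(f)$, and CNF-size$(f)$, if each of its hypotheses and its output is a DNF or a CNF formula.*

**Proof:** Suppose such an algorithm runs in time at most
$$\bigl(n+\text{DNF-size}(f)+\text{CNF-size}(f)\bigr)^c$$
for an integer $c\ge1$. Put $r=16c$. Let $G$ be a graph on $m$ vertices. We may assume that $m$ is sufficiently large in terms of $c$.

Introduce a new variable $y$, and take as the target
$$f^*=(y\wedge f_G)\vee(\neg y\wedge\neg f_G).$$
Both its DNF-size and its CNF-size are at most DNF-size$(f_G)$ + CNF-size$(f_G)$.

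Simulate the algorithm on $f^*$ for $m^{5rc}$ steps. Membership queries are answered from the definition of $f_G$. Treat each hypothesis $h$, including the output, as follows.

* If $h$ is a DNF formula, let $h'$ be its restriction to $y=1$.
* If $h$ is a CNF formula, let $h'$ be the negation of its restriction to $y=0$.

In either case $h'$ is a DNF formula with at most $m^{5rc}$ terms. Compare it with $f_G$ on $X$. If they agree, stop and *accept*. Otherwise a point of disagreement, with the corresponding value of $y$, is a valid counterexample to $h$. Return it. If the simulation ends without accepting, *reject*. The whole procedure takes polynomial time.

Suppose $\chi(G)\le m^{4/r}$. By Lemma 8,
$$n+\text{DNF-size}(f^*)+\text{CNF-size}(f^*)\le r^2m+1+2rm^{2r}+2(2m^4)^r\le m^{5r}.$$
Unless we have already accepted, the algorithm outputs a formula equivalent to $f^*$ within the allotted time. Hence we accept.

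Conversely, if we accept, Lemma 9 gives
$$\chi(G)\le(1+\ln m)\,m^{5c/r}=(1+\ln m)\,m^{5/16}\le\sqrt m.$$

Report the estimate $\sqrt m$ upon acceptance and $m$ upon rejection. In both cases the estimate lies between $\chi(G)$ and $m^{1-4/r}\chi(G)$. By Theorem 3, P = NP. ∎

Monotone dimension is at most CNF-size, so we obtain the following consequence.

**Corollary 2** *Unless P = NP, no membership and equivalence query algorithm whose hypotheses and output are DNF or CNF formulas learns every $f$ in time polynomial in $n$, DNF-size$(f)$, and the monotone dimension of $f$.*

It remains to combine Theorem 4 with the known bound on query complexity.

**Theorem 5** *CDNF formulas are properly learnable in polynomial time with membership and equivalence queries if and only if P = NP.*

**Proof:** Given a proper learner, discard the CNF half of each hypothesis and of the output. Theorem 4 then gives P = NP.

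For the converse we use two results of Hellerstein et al. [8], applied as in [6, Theorem 4]. First, CDNF is properly learnable with polynomially many polynomial-size queries. Second, if a class has this property, and its formulas can be recognized and evaluated in polynomial time, then it is properly learnable in polynomial time with a $\Sigma_4^p$ oracle.

CDNF formulas are easy to evaluate, and recognizing them is in co-NP. If P = NP, then recognition and the oracle can both be implemented in polynomial time. ∎
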